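\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode,braket}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rw}{R_{\mathrm w}}
\newcommand{\as}{a_{\mathrm{safe}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\alph*),itemsep=1pt,topsep=3pt}

\title{Interaction-Free Exploration:\\ Safe Quantum Bandits with Bounded Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how regret depends on the horizon $T$ in the coherent-action bandit model of Zhang, Wu, and Lin, where actions are queried in superposition, each query is charged its weighted gap, and an unsafe action triggers a bomb. For every finite action set, the expected regret can be kept bounded for all time, uniformly over all instances. With $K$ actions and explosion probability $\varepsilon$, the minimax regret is $\Theta(\min\{T,K/\varepsilon\})$, and it is $\Theta(\min\{T,\sqrt K\})$ when all actions are safe. No logarithm is hidden. A quantum learner that names one action per query must pay $\Omega(K\log(1+T/K))$. Our algorithm treats inferior actions as bombs and keeps testing them by interaction-free measurement. For linear rewards on a known safe set in any fixed dimension $d\ge3$, we find the minimax regret up to constants for all $K$ and $T$. It has the order of the quantum query complexity of identifying one of $K$ strings of $\log T$ bits. For general action sets we prove bounds $O(d\log d\,\log T)$ and $\Omega(d\log(T/d))$.
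\end{abstract}

\section{Introduction}

A learner that has abandoned an action must return to it from time to time, since the evidence against it may have been misleading. These checks force the expected regret of a classical bandit algorithm to grow at least logarithmically with the horizon~\cite{LR85}. Quantum reward oracles make each check cheaper. Wan et al.~\cite{Wan23} used them to obtain regret $O(K\log T)$ for $K$ actions, and asked whether the dependence on $T$ can be removed. If the learner names one action per query, it cannot: the minimax expected regret is $\Theta(K\log(1+T/K))$~\cite{LLL26a}.

Zhang, Wu, and Lin~\cite{ZWL26} recently proposed a model of safe learning in which actions are queried in superposition and each branch is charged in proportion to its probability. Their algorithm avoids unsafe actions with the Elitzur--Vaidman bomb test~\cite{EV93,Kwi95,LL16}. For linear rewards on a well-rounded convex safe set, its regret is $\widetilde O(d^2\log^{3/2}T+d^4\log^2T/\varepsilon)$ with high probability. They leave open the dimension dependence of the first term, which pays for learning the reward, and the existence of lower bounds.

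In that work, bomb testing is an overhead paid for safety. Yet the test confirms that an object is dangerous while placing almost no probability on it, and a bandit algorithm needs the same service for the actions it has abandoned. This leads to our question:
\begin{center}
\emph{Can a learner keep checking inferior actions without paying for them,\\ and how does the optimal regret then depend on the horizon?}
\end{center}

\subsection{Main results}

\paragraph{The model.}
We use the oracle and the regret of~\cite{ZWL26}.

\begin{definition}[Coherent-action bomb model]\label{def:model}
There is a known action set $\cA$, an unknown safe set $\cS\subseteq\cA$, and a known action $\as\in\cS$. Each action has an unknown unitary $W_a$ with $W_a\ket0=\sum_\omega\sqrt{p_a(\omega)}\ket\omega\ket{R(a,\omega)}$, where the reward $R(a,\omega)\in[0,1]$ has mean $\mu(a)$. In every round the learner must apply $\sum_a\ket a\!\bra a\otimes W_a$ or its inverse. The bit $\one\{a\notin\cS\}$ is then measured, and outcome $1$ is an \emph{explosion}, which ends the interaction. Operations between queries are unrestricted.

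The gap of a safe action is $\Delta(a)=\max_{b\in\cS}\mu(b)-\mu(a)$, and an unsafe action is charged $\Delta(a)=1$. The \emph{loss} of a round is the mean of $\Delta$ under the action marginal of the queried state. The \emph{query-weighted regret} $\Rw(T)$ is the total loss up to round $T$ or the explosion.
\end{definition}

Rewards are \emph{linear} if $\cA$ lies in the unit ball of $\RR^d$ and $\mu(a)=\ip{\theta^\star}{a}$ with $\|\theta^\star\|_2\le1$. All our bounds concern $\EE[\Rw(T)]$, so they include the cost of runs in which the learner is misled.

\paragraph{Finite action sets: IFE.}
Our first algorithm, IFE (Interaction-Free Exploration), has finite total regret over an infinite horizon.

\begin{theorem}[Bounded regret; from Theorems~\ref{thm:ife}, \ref{thm:lower} and \ref{thm:bomblower}]\label{thm:one}
Let $K\ge2$, $T\ge1$ and $0<\varepsilon\le1/4$. Among policies for $K$ actions whose explosion probability is at most $\varepsilon$ on every instance, the minimax expected regret is
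\[
\Theta\bigl(\min\{T,\;K/\varepsilon\}\bigr).
\]
If all actions are known to be safe, it is $\Theta(\min\{T,\sqrt K\})$. The upper bounds are attained without knowledge of $T$ or of the gaps.
\end{theorem}

A linear reward on a polytope is maximized at a vertex. The regret is therefore bounded on every known safe polytope. It is also bounded on an unknown safe polytope whose vertices lie in a known finite set, as they do when the constraints have bounded bit length.

\paragraph{Linear rewards: Lin-IFE.}
Before the regret reaches its limiting value, linear structure helps. Let $R^\star_d(K,T)$ be the minimax expected regret for linear rewards in dimension $d$, on the worst set of at most $K$ actions, all of them safe. Logarithms are to base $2$.

\begin{theorem}[Horizon dependence; from Theorems~\ref{thm:ife}, \ref{thm:lin} and \ref{thm:lower}]\label{thm:two}
For $d\ge3$, $K\ge2$ and $T\ge8$, up to factors depending only on $d$,
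\[
R^\star_d(K,T)\asymp
\begin{cases}
\log T, & K\ge T,\\[2pt]
\sqrt{\dfrac{\log T\,\log K}{\log(2\log T/\log K)}}, & \log T\le K\le T,\\[10pt]
\sqrt K, & K\le\log T.
\end{cases}
\]
\end{theorem}

For a given $K$, the regret thus grows first like $\log T$, then roughly like $\sqrt{\log T}$, and then stops. The same expression is the quantum query complexity of identifying a string of $\log T$ bits among $K$ candidates~\cite{Kot14}.

\begin{theorem}[Dimension dependence; from Theorems~\ref{thm:lin} and \ref{thm:lower}]\label{thm:three}
For $d\ge3$ and $T\ge8d$, the minimax expected regret for linear rewards, on the worst compact set of safe actions, is $O(d\log d\,\log T)$ and $\Omega(d\log(T/d))$. The lower bound holds on a convex set.
\end{theorem}

This determines the dimension dependence of reward learning in the model of~\cite{ZWL26} up to a factor $\log d$. The upper bound lies below the $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ lower bound for classical actions~\cite{LLL26b} when $d$ is large and $T\ge d^2$.

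\section{Related work}

\paragraph{Quantum bandits.}
Table~\ref{tab} compares our results with the bounds for classically selected actions. The logarithmic lower bounds of~\cite{LLL26a,Hu26} allow quantum memory and controlled queries, but they charge the named action in full. Superpositions of arms speed up best-arm identification~\cite{WYLC21}, where every query has unit cost. The convex bandit algorithm of~\cite{LZ22} also queries in superposition, but its regret is charged to a separately reported point. Here every branch of every query is charged. Classically, bounded regret needs side information, such as the optimal mean and a bound on the gap, and the bound diverges as the gap closes~\cite{BPR13}.

\begin{table}[t]
\centering\small
\caption{Expected regret with quantum reward oracles.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Classical actions & Coherent actions (this paper)\\
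\midrule
$K$ safe actions & $\Theta(K\log(1+T/K))$~\cite{LLL26a} & $\Theta(\min\{T,\sqrt K\})$\\
$K$ actions with a bomb & --- & $\Theta(\min\{T,K/\varepsilon\})$\\
Linear, upper bound & $O(d^{3/2}\operatorname{polylog}(dT))$~\cite{LLL26a} & $O(d\log d\,\log T)$\\
Linear, lower bound & $\Omega(d^{3/2}\log(1+T/d^{3/2}))$~\cite{LLL26b} & $\Omega(d\log(T/d))$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Interaction-free measurement.}
The repeated-rotation bomb test is due to Kwiat et al.~\cite{Kwi95}. Replacing the bomb by a computation is the idea of counterfactual computation~\cite{MJ01}, and Lin and Lin~\cite{LL16} developed the associated query model. Query-weighted regret is a gap-weighted form of the Las Vegas complexity of Belovs and Yolcu~\cite{BY23}. In those models an idle branch is free. In a bandit it must play some action, and the learner does not know which action is free of charge.

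\paragraph{Search and estimation.}
We use the recursion of H{\o}yer, Mosca, and de Wolf~\cite{HMW03} for search with unreliable checks, and add a bound on its query weights. Repeatedly challenging an incumbent follows D{\"u}rr and H{\o}yer~\cite{DH96}. Lin-IFE uses Jordan's gradient estimation~\cite{Jor05}, together with sampling and reweighting in the style of~\cite{LW94,Cla95}. Our lower bounds are hybrid arguments~\cite{BBBV97}. Instances with quadratic gaps and a Hardy-type summation appear in~\cite{LLL26b}, and adjacent Hamming slices are the hard case of oracle identification~\cite{Kot14}.

\section{Preliminaries}

\paragraph{Notation.}
The letter $C$ denotes universal constants that may change from line to line. The \emph{length} of a circuit is its number of queries. Each subroutine has a safe \emph{incumbent} $c$, and we write $x_a=\mu(a)-\mu(c)$. We put $\ell(y)=\min\{y,y^{-1/4}\}$, with $\ell(0)=0$. Summing two geometric series gives
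\begin{equation}\label{eq:ell}
\sum_{m\in\mathbb Z}\ell(3^my)\le C\qquad\text{for all }y\ge0.
\end{equation}
If the learner's measurements are deferred, the expected loss of a round is the expectation of $\sum_a\Delta(a)\ket a\!\bra a$ in the subnormalized state that has survived so far.

\subsection{Soft bombs}

A \emph{test} is a unitary query circuit $A$ followed by an accept/reject measurement. It acts on its own registers, whose known initial state we call \emph{clean}. The \emph{soft bomb} of the test has a control qubit. It applies $A$, flips a fresh qubit if the control is on and $A$ rejects, and applies $A^\dagger$. When the control is off, all its queries are redirected to $c$.

A branch is \emph{active} during a soft bomb if the control is on. It \emph{passes} if the registers of the soft bomb are clean afterwards. On inactive branches the soft bomb plays only $c$ and acts as the identity. An active branch passes with amplitude $\bra0A^\dagger\Pi_{\rm acc}A\ket0$, which is the acceptance probability of the test.

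\subsection{Estimation primitives}

For safe $a$, one query prepares a coin with bias $(2+x_a)/4$. With amplitude $1/2$ it samples a bit of mean $\mu(a)$, with amplitude $1/2$ a bit of mean $1-\mu(c)$, and otherwise a fair bit while querying $c$.

\begin{lemma}[Comparison test]\label{lem:test}
For $u\in\RR$, $\gamma\in(0,1]$ and $\eta\in(0,1/2]$, there is a test $\mathsf{Cmp}(u,\gamma,\eta)$ of length $O(\gamma^{-1}\log(1/\eta))$ that queries only $a$ and $c$. It accepts with probability at least $1-\eta$ if $x_a\ge u$, and at most $\eta$ if $x_a\le u-\gamma$. In the latter case, if $u\ge\gamma$, the probability is also at most $C\eta x_a^2/\gamma^2$.
\end{lemma}

\begin{proof}
Amplitude estimation~\cite{BHMT02} on the coin, with $M=O(1/\gamma)$ steps, returns $\tilde x$ with $|\tilde x-x_a|<\gamma/2$ with probability at least $8/\pi^2>4/5$. Let a run vote to accept if $\tilde x>u-\gamma/2$, and take the majority of $2s+1$ runs. If one vote errs with probability $p\le1/5$, the majority errs with probability at most $p(4p)^s\le\eta p$, for some $s=O(\log(1/\eta))$.

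Take $M$ divisible by $4$. If $u\ge\gamma$, a vote to accept requires $\tilde x\ne0$. By the outcome distribution of phase estimation, this has probability at most $1-\sin^2(M\phi)/(M\sin\phi)^2\le M^2\phi^2/3$, where $\phi=\frac12\arcsin(x_a/2)$.
\end{proof}

Conjugating a sign flip of the coin by its preparation block-encodes $x_a/2$. Hamiltonian simulation therefore gives the following.

\begin{lemma}[Reward phases~\cite{LC19}]\label{lem:phase}
For $u\in\RR$, the phase $e^{\mathrm iux_a}$ can be applied with state error $\eta$ using $O(|u|+\log(1/\eta))$ queries, each to $a$ or $c$. Forward and inverse queries alternate.
\end{lemma}

We also need the $MM^*$ estimate of Figiel, Tomczak-Jaegermann, Lewis, and Pisier.

\begin{lemma}[{\cite[Chapters 2--3]{Pis89}}]\label{lem:mm}
For every real normed space $E$ of dimension $p$, there is a linear bijection $U:\RR^p\to E$ such that a standard Gaussian $\xi\in\RR^p$ satisfies
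\[
\EE\|U\xi\|\le1\qquad\text{and}\qquad \EE\sup_{\|y\|\le1}\ip{\xi}{U^{-1}y}\le Cp\log(2p).
\]
\end{lemma}

\section{Technical overview}

\subsection{IFE}

\paragraph{Why the sum converges.}
Suppose the incumbent is optimal. To guard against error, the learner compares it with each action $a$ at precisions $1/n$ for $n=1,3,9,\dots$. Even a comparison that stops early costs constant regret at each precision finer than $\Delta(a)$, for a total of order $\log T$. Our comparison costs $O(\ell(n\Delta(a)))$. By~\eqref{eq:ell}, all of them together cost $O(1)$, whatever the gap.

\paragraph{Step 1: inferior actions as bombs.}
A switch qubit is rotated slowly from ``play $c$'' to ``examine $a$''. During the rotation, soft bombs at all coarser precisions ask whether $a$ is worse than $c$. Coarse tests are short, so they can be run often. The worse $a$ is, the more strongly the Zeno effect holds the switch off (Lemma~\ref{lem:filter}). A real bomb has the same effect, and slowing the rotation controls the explosion probability.

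\paragraph{Step 2: searching over actions.}
We amplify this comparison over all actions. The search must tolerate errors without a factor $\log K$, and it must not move weight onto inferior actions at intermediate times. Lemma~\ref{lem:amp} gives both properties.

\paragraph{Step 3: limiting the changes of incumbent.}
Each change could cost $\sqrt K$, and there could be many. We search nested random subsets, with finer precision on smaller subsets. Each subset contributes $O(1)$ improvements over the next smaller one in expectation, and the costs form a geometric series.

\subsection{Lin-IFE and the lower bound}

At level $j$, Lin-IFE holds a hypothesis that predicts $\Delta(a)+2^{-j}$ up to a constant factor for every $a$. Renewing it costs regret $D=d\log(2d)$, using a Gaussian wave packet shaped by Lemma~\ref{lem:mm}. Doing so at each of $L\approx\log T$ levels gives Theorem~\ref{thm:three}.

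With few actions, a hypothesis can stay valid for many levels. We then monitor it by an interaction-free test, which costs $D/N$ per level while the hypothesis is valid and $DN$ when it fails. A random committee of hypotheses predicts most of the levels at which a renewal is needed. Each failure of the whole committee shrinks the weight of the $M$ possible hypotheses by a power of $N$. The regret is of order $D(L/N+N\log M/\log N)$, and optimizing $N$ gives the middle case of Theorem~\ref{thm:two}.

For the lower bound, the optimal action is a point on a paraboloid whose binary expansion has few ones. A one can sit at any of $\Theta(d\log T)$ positions, and the learner must find it before a deadline set by its scale.

\section{Discussion and open questions}

On a finite action set, the growth of regret with the horizon comes from having to name an action. Our gains rely on the action register staying coherent, and they are gains in query-weighted regret. If that register is measured in every round, the lower bounds of~\cite{LLL26a,Hu26} apply again.

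Theorems~\ref{thm:two} and~\ref{thm:three} assume a known safe set. We do not know whether bounded regret is possible on an unknown safe polytope with arbitrary real coefficients. The factor $\log d$ in Theorem~\ref{thm:three} and the dependence on $d$ in the middle case of Theorem~\ref{thm:two} are also open. Finally, Lin-IFE is efficient only in regret: it enumerates hypotheses and uses continuous registers.

\newpage
\appendix
\section*{Appendix}
\paragraph{Roadmap.}
Appendix~\ref{app:amp} proves the amplification lemma that both algorithms use. Appendix~\ref{app:ife} analyzes IFE, and Appendix~\ref{app:lin} analyzes Lin-IFE. Appendix~\ref{app:lower} proves the lower bounds and derives the theorems of the introduction.

\section{Amplification with small query weights}\label{app:amp}

In this appendix no query explodes. Let $\psi$ be the uniform superposition over a finite set of \emph{labels}, with all other registers clean. A \emph{preparation} $F$ is a circuit of soft bombs and query-free unitaries that leaves the label unchanged. It comes with a known projector on its registers, and branches in the range of this projector are \emph{live}. When $F$ is applied to $\psi$, let $f_a$ be an upper bound on the probability of being active with label $a$ in any one round, and on the probability of ending live with label $a$.

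For each $k\ge0$ we are given a test, called \emph{check $k$}, which accepts label $a$ with probability $q_{a,k}$. A label is \emph{null} if $q_{a,k}\le10^{-k-1}$ for all $k$. It is \emph{marked} if $q_{a,k}\ge1-10^{-k-1}$ for all $k$.

Let $G_k$ be $F$ followed by the soft bombs of checks $0,\dots,k$, each controlled on being live. Let $\Pi_k$ project onto the live branches that pass these checks, and put $P_k=G_k^\dagger\Pi_kG_k$ and $P_{-1}=I$. Later checks commute with $\Pi_k$, so $P_{-1}\succeq P_0\succeq P_1\succeq\cdots$. Following~\cite{HMW03}, define
\[
R_k=I-2P_k,\qquad S=2\ket\psi\!\bra\psi-I,\qquad U_0=I,\qquad U_{k+1}=U_kSU_k^\dagger R_kU_k .
\]
We implement $R_k$ as $G_k^\dagger(I-2\Pi_k)G_k$. The procedure $\mathsf{Amplify}(h)$ makes runs $k=0,\dots,h$. Run $k$ prepares $G_kU_k\psi$ and measures $\Pi_k$. At the first success, the procedure measures the label, outputs it, and stops.

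\begin{lemma}[Amplification]\label{lem:amp}
Suppose $F$ has length at most $t$ and check $k$ has length at most $(k+1)t$.
\begin{enumerate}
\item $\mathsf{Amplify}(h)$ has length $O(3^ht)$ and makes $O(3^h)$ calls to $F^{\pm1}$.
\item A null label $a$ is output with probability at most $f_a/91$. In any one round, the probability that the procedure is still running and is active with label $a$ is at most $64f_a$.
\item If $F\psi$ is live with a marked label with probability at least $9^{-h}/2$, then a non-null label is output with probability at least $1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
The circuit $G_i^{\pm1}$ has length $O((i+1)^2t)$ and is used $O(3^{h-i})$ times. This gives (a).

\emph{Outputs.} Put $\psi_k=U_k\psi$ and $s_k=\|P_k\psi_k\|^2$. The recursion gives
\begin{equation}\label{eq:rec}
\psi_{k+1}=(1-4s_k)\psi_k+2P_k\psi_k .
\end{equation}
By induction, $P_{k-1}\psi_k=\alpha_kP_{k-1}\psi$ with $\alpha_k=\prod_{i<k}(3-4s_i)$, and $|\alpha_k|\le3^k$. Let $E_a$ project onto label $a$, and let $f_a'\le f_a$ be the exact probability that $F\psi$ is live with label $a$. Then
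\begin{equation}\label{eq:pass}
\|E_aP_k\psi\|^2=f_a'\prod_{i\le k}q_{a,i}^2 .
\end{equation}
A null label is therefore output with probability at most $\sum_k9^k100^{-k-1}f'_a=f'_a/91$.

Under the hypothesis of (c), equation~\eqref{eq:pass} gives $\|P_h\psi\|^2\ge9^{-h}/4$. If $\sum_{k\le h}s_k<1/8$, then $\alpha_h\ge\frac563^h$ and $s_h\ge25/144>1/8$, a contradiction. So some label is output with probability at least $1-e^{-1/8}$. Subtracting $1/91$ proves (c).

\emph{Intermediate states.} Fix a run $k$ that is reached with positive probability. Let $\gamma=\max_{i<k}(1-s_i)^{-1/2}$, with $\gamma=1$ if $k=0$. The run is reached with probability $\prod_{i<k}(1-s_i)\le\gamma^{-2}$.

View $U_k$ as a word in the letters $S,R_0,\dots,R_{k-1}$, and let $v$ be the state after any prefix. Put $Q_i=P_{i-1}-P_i$ for $i<k$ and $Q_k=P_{k-1}$. Each letter $R_l$ acts as $\pm1$ on the range of $Q_i$, and $Sv=2\ip\psi v\psi-v$. Hence $Q_iv=\beta_iQ_i\psi$ for a scalar $\beta_i$, which we take to be $0$ if $Q_i\psi=0$. Only the letters $S$ change $|\beta_i|$, each by at most $2$. We claim that
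\begin{equation}\label{eq:beta}
|\beta_i|\le2\gamma3^i\qquad(0\le i\le k).
\end{equation}
The word $U_i$ contains $(3^i-1)/2$ letters $S$, which settles $i=k$.

For $i<k$, the word $U_k$ consists of blocks $U_i^{\pm1}$ separated by single letters. Call the moment after a block $U_i$, or before a block $U_i^\dagger$, its \emph{outer end}. We show by downward induction on $i$ that the state at an outer end lies in $\mathcal V_i=\mathbb C\psi_i+\operatorname{range}P_i$. This is clear for $i=k$. If $w$ is the state at the outer end of a block $U_{i+1}^{\pm1}$, the states at the outer ends of its three sub-blocks are $w$, $S_iw$ and $R_iS_iw$, where $S_i=2\ket{\psi_i}\!\bra{\psi_i}-I$. By~\eqref{eq:rec}, $\mathcal V_{i+1}\subseteq\mathcal V_i$, and both $S_i$ and $R_i$ preserve $\mathcal V_i$. This completes the induction.

At an outer end we thus have $(I-P_i)w=u(I-P_i)\psi_i$ for a scalar $u$, and $\|w\|=1$ forces $|u|\le\gamma$. So $|\beta_i|\le|u\alpha_i|\le\gamma3^i$ there. Within the block, $|\beta_i|$ changes by less than $3^i$. This proves~\eqref{eq:beta}.

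\emph{Query weights.} Summation by parts gives $v=\beta_0\psi+\sum_{i<k}(\beta_{i+1}-\beta_i)P_i\psi$. Consider a round inside the next letter $R_l$, or inside the final circuit $G_k$. The state is then $Xv$, where $X$ is a prefix of $G_l$ (or of $G_k$), possibly preceded by $R_l$. Let $\Lambda$ project onto active branches, and let $a$ be null. Since $R_l\psi=\psi-2P_l\psi$, we have $\|\Lambda E_aX\psi\|\le3\sqrt{f_a}$. Since $X$ commutes with $E_a$, equation~\eqref{eq:pass} gives $\|\Lambda E_aXP_i\psi\|\le10^{-i-1}\sqrt{f_a}$. Therefore
\[
\|\Lambda E_aXv\|\le\gamma\sqrt{f_a}\Bigl(6+8\sum_{i\ge0}3^i10^{-i-1}\Bigr)\le8\gamma\sqrt{f_a}.
\]
Squaring and multiplying by the probability of reaching run $k$ proves (b).
\end{proof}

\section{Finite action sets: algorithm and proofs}\label{app:ife}

Throughout, $|\cA|=K\ge2$, and $\lambda\ge1$ is an integer that slows the rotations.

\subsection{The filter}

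Fix an action $a$ and a scale $n=3^m$ with $m\ge0$. The filter has a \emph{switch} qubit, initially off. A branch is \emph{intact} if it has passed every soft bomb of the filter so far. It is \emph{live} if it is intact and its switch is on. Rotations of the switch are applied only on intact branches, and all soft bombs are controlled on being live. A \emph{probe} is the soft bomb of the test that queries $a$ once and always accepts. It is the identity when $a$ is safe. The filter has steps $t=1,\dots,2^m$, each with two parts.
\begin{enumerate}[label=(\arabic*)]
\item Rotate the switch by $\vartheta=\pi/2^{m+1}$. Do this in $\lambda\lceil(3/2)^m\rceil$ equal small rotations, with a probe before and after each.
\item For every $i\in\{0,\dots,m\}$ such that $2^i$ divides $t$, apply the soft bomb of $\mathsf{Cmp}(0,3^{-i},4^{i-m}/10)$.
\end{enumerate}

\begin{lemma}[Filter]\label{lem:filter}
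The filter has length $O(\lambda n)$. Let $a$ be safe. If $x_a\ge0$, the filter ends live with probability at least $1/2$. If $x_a<0$, the probability of being live is at all times at most $C\min\{1,(n|x_a|)^{-5/4}\}$.
\end{lemma}

\begin{proof}
The probes use $O(\lambda n)$ queries, and the comparisons use $\sum_i2^{m-i}\,O(3^i(m-i+1))=O(n)$.

The intact component is $u\ket{\rm off}+v\ket{\rm on}$ with all other registers clean. A soft bomb multiplies $v$ by the acceptance probability of its test. If $x_a\ge0$, the soft bombs move this vector by at most $\sum_i2^{m-i}4^{i-m}/10\le1/5$ in total. The rotations add up to $\pi/2$, so finally $v\ge4/5$.

If $x_a\le-1/n$, let $i\ge0$ be least with $3^{-i}\le|x_a|$. Each step increases $|v|$ by at most $\vartheta$, and every $2^i$ steps $|v|$ is multiplied by at most $1/10$. So $|v|\le2^{i+1}\vartheta$ at all times. Since $4\ge3^{5/4}$ and $3^i\le3/|x_a|$, we get $v^2\le\pi^24^{i-m}\le C(n|x_a|)^{-5/4}$. For $-1/n<x_a<0$ the bound is trivial.
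\end{proof}

\subsection{One attempt to replace the incumbent}

An \emph{attempt} on a set $\cB\subseteq\cA$, at scale $n$ and with error parameter $\eta$, runs $\mathsf{Amplify}(\lceil\log_9|\cB|\rceil)$. The labels are the actions in $\cB$, the preparation is the filter, and check $k$ is $\mathsf{Cmp}(3/n,1/n,10^{-k-1})$. If a label $a$ is output, the attempt runs the filter on $a$ twice more and runs $\mathsf{Cmp}(2/n,1/n,\eta)$. If both filters end live and the test accepts, then $a$ replaces $c$. A replacement is \emph{bad} if $x_a\le1/n$.

Put $\zeta=0$ if all actions are safe. Otherwise put $\zeta=C_1\sqrt{|\cB|}/(\lambda n)$ for a sufficiently large universal constant $C_1$.

\begin{lemma}[Attempt]\label{lem:attempt}
Suppose $\zeta\le1/(100n)$.
\begin{enumerate}
\item The attempt explodes with probability at most $2\zeta$, and the incumbent stays safe.
\item If some safe $a\in\cB$ has $x_a\ge3/n$, a replacement occurs with probability at least $1/100$.
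\item A bad replacement has probability at most $\eta$. A bad replacement by a given $a$ has probability at most $C\eta\,\ell(n|x_a|)/(1+n|x_a|)^2$.
\item The expected loss is at most $C\lambda\bigl(\sqrt{|\cB|}+\log(1/\eta)\bigr)\bigl(n\Delta(c)+\bar\ell\bigr)$, where
\[
\bar\ell=\frac1n+\frac1{|\cB|}\sum_{a\in\cB\cap\cS}\ell(n\Delta(a)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Unsafe labels.} The filter has $n'\ge\lambda n$ small rotations. Start it, or its inverse, on an unsafe label with clean registers. On survival, the probe after each rotation projects the switch back to off. The call therefore multiplies the state by $\cos^{n'}(\pi/(2n'))=1-O(1/n')$. Since $S$ only changes signs and adds multiples of $\psi$, unsafe labels have clean registers between calls. In particular they are never output.

Compare this with the \emph{ideal} attempt, in which the switch is never rotated on unsafe labels. The ideal attempt cannot explode, and Lemma~\ref{lem:amp} applies to it with unsafe labels counted as null and $f_a=0$. On the ideal state, a real filter call differs from an ideal one by $O(1/n')$, both during the call and after it. The real operations are contractions, and there are $O(\sqrt{|\cB|})$ calls. So, with measurements deferred, the surviving state is always within $\zeta$ of the ideal one. This proves (a).

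\emph{Replacements.} Safe labels with $x_a\le2/n$ are null, and those with $x_a\ge3/n$ are marked. In case (b), Lemmas~\ref{lem:filter} and~\ref{lem:amp}(c) show that a label with $x_a>2/n$ is output with probability at least $1/10-2\zeta\ge2/25$. It passes the three final tests with probability at least $1/8$.

By Lemmas~\ref{lem:test} and~\ref{lem:filter}, a label with $x_a\le1/n$ passes these tests with probability at most $\eta$, and at most $C\eta\min\{y^2,y^{-5/2}\}$ where $y=n|x_a|$. Since $(1+y)^2\min\{y^2,y^{-5/2}\}\le4\ell(y)$, part (c) follows.

\emph{Loss.} In a round of the ideal attempt, actions with $\Delta(a)\le2\Delta(c)$ contribute at most $2\Delta(c)$ in total. Any other safe action has $x_a\le-\Delta(a)/2$ and is null. It is played only on active branches with label $a$, or after $a$ has been output. By Lemmas~\ref{lem:amp}(b) and~\ref{lem:filter}, it is played with probability at most $C\min\{1,(n\Delta(a))^{-5/4}\}/|\cB|$. Its contribution is thus at most $C\ell(n\Delta(a))/(n|\cB|)$.

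The real loss of a round is at most twice the ideal loss plus $2\zeta^2$, and $2\zeta^2\le1/n^2$. It is therefore at most $C(\Delta(c)+\bar\ell/n)$. There are $O(\lambda n(\sqrt{|\cB|}+\log(1/\eta)))$ rounds, which gives (d).
\end{proof}

\subsection{Algorithm and main guarantee}

Algorithm~\ref{alg:ife} uses $\eta=\eta_0K^{-10}$. The integer $H$ and the number $\eta_0$ are universal constants fixed in the proof.

\begin{algorithm}[ht]
\caption{IFE}\label{alg:ife}
\begin{algorithmic}[1]
\State List $\as$ first and the other actions in uniformly random order. Set $c\gets\as$.
\State Let $r_*=\lceil\log_{81}K\rceil$. For $0\le r\le r_*$, let $\cA_r$ be the first $\lceil K/81^r\rceil$ actions.
\For{phases $j=-r_*,-r_*+1,\dots$}
\For{$r=r_*,r_*-1,\dots,\max\{0,-j\}$}\Comment{job $(j,r)$}
\State Start with credit $H$ and make attempts on $\cA_r$ at scale $n_{j,r}=3^{j+r}$.
\State Each attempt costs one credit, and each replacement earns $H$ credits.
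\State End the job when the credit reaches zero or after $K$ replacements.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret and safety of IFE]\label{thm:ife}
If all actions are safe, IFE with $\lambda=1$ satisfies $\EE[\Rw(T)]\le C\sqrt K$ for all $T$. For an arbitrary safe set and $\varepsilon\in(0,1]$, take $\lambda=\lceil C_0\sqrt K/\varepsilon\rceil$ with a large universal constant $C_0$. Then IFE ever explodes with probability at most $\varepsilon$, and $\EE[\Rw(T)]\le CK/\varepsilon$ for all $T$.
\end{theorem}

\begin{proof}
The hypothesis of Lemma~\ref{lem:attempt} holds in both cases once $C_0\ge100C_1$. For the analysis, after an explosion we set the incumbent to an optimal safe action and make no more attempts.

Let $c_j$ be the incumbent at the start of phase $j$. Let $v_r$ be the largest mean in $\cA_r\cap\cS$, and let $v_{r_*+1}=-\infty$. We split the gap of $c_j$ among the subsets:
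\[
e_{j,r}=\bigl(v_r-\max\{\mu(c_j),v_{r+1}\}\bigr)_+,\qquad y_{j,r}=n_{j,r}\,e_{j,r},
\]
\begin{equation}\label{eq:z}
z_{j,r}=n_{j,r}\bigl(v_r-\mu(c_j)\bigr)_+=\sum_{i\ge r}3^{r-i}y_{j,i}.
\end{equation}
In particular $z_{j,0}=3^j\Delta(c_j)$. The main task is to prove
\begin{equation}\label{eq:goal}
\sum_j\EE\bigl[z_{j,r}+z_{j,r}^2\bigr]\le C\qquad\text{for every }r.
\end{equation}
Let $\delta>0$ be a small universal constant. We choose $H$ in terms of $\delta$, and then $\eta_0$ in terms of both.

\emph{Bad replacements.} Let $X_j$ be the sum of $1+3^j|x_a|$ over the bad replacements of phase $j$. The total decrease of $\mu(c)$ during the phase is at most $3^{-j}X_j$. A job has at most $HK$ attempts, and a phase has at most $2HK^2$. Apply Cauchy--Schwarz to $X_j^2$, then Lemma~\ref{lem:attempt}(c), and then~\eqref{eq:ell} for each of the at most $K^2$ pairs $(a,c)$. This gives $\sum_j\EE X_j^2\le CH^2K^6\eta$. For small $\eta_0$ we therefore have
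\begin{equation}\label{eq:bad}
\sum_j\EE X_j^2\le K^{-4},\qquad \Pr[X_j>0\mid\text{history before phase }j]\le\tfrac12\delta K^{-4}.
\end{equation}
Note that $\one\{X_j>0\}\le X_j\le X_j^2$.

\emph{Failed jobs.} Job $(j,r)$ \emph{fails} if $\mu(c)\le v_r-3/n_{j,r}$ from its start to its end. Write $F_{j,r}$ for the indicator of failure, with $F_{j,r}=0$ if the job is not run. As long as this inequality holds, each attempt makes a replacement with probability at least $1/100$. If the credit runs out after $t$ attempts, then $t\ge H$ and there were fewer than $t/H$ replacements. By a Chernoff bound summed over $t\ge H$, failure in this way has probability at most $\delta/2$ for large $H$. A job with $K$ replacements contains a bad one. So a job fails with probability at most $\delta$, given the history before its phase. It cannot fail if $z_{j,r}<3$ and $X_j=0$. Hence also
\begin{equation}\label{eq:fail}
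\EE F_{j,r}\le\delta\,\EE z_{j,r}+\Pr[X_j>0].
\end{equation}

Fix a last phase $J$, and let $Y=\max_r\sum_{j\le J}\EE[y_{j,r}+y_{j,r}^2]$, which is finite. We treat the terms with $y_{j,r}>18$ and $y_{j,r}\le18$ separately.

\emph{Large terms.} If $j+r\le0$, then $y_{j,r}\le1$. The quantity $e_{j,r}$ is a nonincreasing $1$-Lipschitz function of $\mu(c_j)$, so for all $j$,
\[
y_{j+1,r}\le9+3F_{j,r}\,y_{j,r}+3^{r+1}X_j .
\]
When $y_{j+1,r}>18$, this gives $y_{j+1,r}+y_{j+1,r}^2\le C(F_{j,r}y_{j,r}^2+9^rX_j^2)$. Since $9^r\le9\sqrt K$, the large terms contribute at most $C\delta Y+C$ by~\eqref{eq:bad}.

\emph{Small terms.} The scale $n_{j,r}$ triples with $j$. So each distinct positive value of $e_{j,r}$ contributes at most a constant to the small terms, and it suffices to count these values. Apart from $v_r-v_{r+1}$, each comes from an incumbent with $v_{r+1}<\mu(c_j)<v_r$.

The expected number of safe actions in $\cA_r$ with mean above $v_{r+1}$ is at most $81$. This is trivial for $r=r_*$. For $r<r_*$, exchangeability shows that a given position of $\cA_r\setminus\cA_{r+1}$ holds such an action with probability at most $1/|\cA_{r+1}|$, and $|\cA_r|\le81|\cA_{r+1}|$.

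Now let $c_j\notin\cA_r$. It was installed by the last replacement of some phase $j'<j$, in a job $(j',r')$ with $r'<r$. Job $(j',r)$ ran earlier in that phase. If $F_{j',r}=0$ and $X_{j'}=0$, then
\[
\mu(c_j)>v_r-3/n_{j',r}+1/n_{j',r'}\ge v_r .
\]
Thus distinct incumbents outside $\cA_r$ with mean below $v_r$ come from distinct phases with $F_{j',r}=1$ or $X_{j'}>0$. By~\eqref{eq:z}, \eqref{eq:bad} and~\eqref{eq:fail}, the expected number of such phases is at most $\frac32\delta Y+2$.

Together, $Y\le C+C\delta Y$, where $C$ does not depend on $\delta$, $H$, $\lambda$ or $J$. Taking $\delta=1/(2C)$ bounds $Y$. Then~\eqref{eq:z} and Cauchy--Schwarz give~\eqref{eq:goal}.

\emph{Regret.} Put $w_r=3^r(\sqrt{|\cA_r|}+\log K)$. By Lemma~\ref{lem:attempt}(d), an attempt of job $(j,r)$ has conditional expected loss at most $C\lambda w_r(3^j\Delta(c)+\bar\ell_{j,r})$. Here $\bar\ell_{j,r}\le2$, and $\sum_{j\ge-r}\bar\ell_{j,r}\le C$ by~\eqref{eq:ell}.

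If $X_j=0$, each replacement in the job raises $\mu(c)$ by more than $1/n_{j,r}$, to a value at most $v_r$. The job then has at most $H(1+z_{j,r})$ attempts. In all cases it has at most $HK$ attempts, and $3^j\Delta(c)\le z_{j,0}+X_j$. Its expected loss is therefore at most
\[
C\lambda w_r\,\EE\Bigl[(1+z_{j,r})(z_{j,0}+\bar\ell_{j,r})+K\,\one\{X_j>0\}(z_{j,0}+X_j+2)\Bigr].
\]
By~\eqref{eq:goal} and~\eqref{eq:bad}, the sum over $j$ is at most $C\lambda w_r$. Since $3^{r_*}\le3K^{1/4}$,
\[
\sum_rw_r\le\sum_{r\le r_*}3^r\bigl(9^{-r}\sqrt K+1+\log K\bigr)\le C\sqrt K .
\]
The total expected loss of the infinite run is thus at most $C\lambda\sqrt K$.

\emph{Explosions.} The same bounds show that each job has $O(1)$ attempts in expectation, with a constant independent of $\lambda$. By Lemma~\ref{lem:attempt}(a), the explosion probability is at most
\[
C\sum_r\sum_{j\ge-r}\frac{\sqrt{|\cA_r|}}{\lambda3^{j+r}}\le\frac{C\sqrt K}{\lambda},
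\]
which is at most $\varepsilon$ for large $C_0$.
\end{proof}

\section{Linear rewards: algorithm and proofs}\label{app:lin}

Here $\cA\subseteq\RR^d$ consists of $K\ge2$ safe actions and $T\ge2$. Put $L=\lceil\log T\rceil$ and $D=d\log(2d)$.

\subsection{Hypotheses and distances}

For $\tau\in\RR^d$, let $c_\tau$ maximize $\ip\tau\cdot$ over $\cA$, and let $\Delta_\tau(a)=\ip\tau{c_\tau-a}$. For a \emph{level} $j\ge0$, define
\[
g_{\tau,j}(a)=\Delta_\tau(a)+2^{-j},\qquad
\rho_j(\tau,\sigma)=\max_{a\in\cA}\Bigl|\log\frac{g_{\tau,j}(a)}{g_{\sigma,j}(a)}\Bigr|,\qquad
\rho_j(\tau)=\rho_j(\tau,\theta^\star).
\]
Each $\rho_j$ is a pseudometric. The definitions give
\begin{equation}\label{eq:rho}
\rho_j\le\rho_{j+1}\le\rho_j+1,\qquad \rho_0(0)\le1,\qquad \Delta(c_\tau)\le2^{\rho_j(\tau)-j}.
\end{equation}

Consider the halfspaces $\{\tau:\ip\tau{b-a}\ge(2^i-1)2^{-L}\}$ for $a,b\in\cA$ and $0\le i\le L+1$. They divide $\RR^d$ into $(2KL)^{O(d)}$ cells. Among parameters with $\Delta_\tau\le1$, the cell determines $\lfloor\log g_{\tau,L}(a)\rfloor$ for every $a$. Choosing one such parameter per cell gives a known set $\Theta$ with
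\begin{equation}\label{eq:net}
\log|\Theta|\le Cd\log(2KL),\qquad \rho_L(\sigma^\star)\le1\ \text{ for some }\sigma^\star\in\Theta .
\end{equation}

\subsection{Estimating, locating, and watching}

In this subsection $\tau$ and $j$ are fixed, the incumbent is $c=c_\tau$, and $\rho=\rho_j(\tau)$.

\begin{lemma}[Estimate]\label{lem:est}
For an integer $r\ge1$ and $\delta\in(0,1/2]$, there is a circuit $\mathsf{Est}(r,\delta)$ of length $\Theta(D2^{j+r}\log(1/\delta))$ with the following properties. On any input state, its loss and the loss of its inverse are at most $C2^{\rho-j}$ times its length. With probability at least $1-\delta$ its output $\theta$ is \emph{sound}, meaning that
\[
\min\{\rho,\ \rho_j(\tau,\theta)\}\le r\quad\Longrightarrow\quad\rho_j(\theta)\le1 .
\]
\end{lemma}

\begin{proof}
Give $E=\operatorname{span}(\cA-c)$ the norm and dual norm
\[
\|y\|=\min\Bigl\{\sum_a|u_a|\,g_{\tau,j}(a):\ y=\sum_au_a(a-c)\Bigr\},\qquad
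\|\vartheta\|_*=\max_a\frac{|\ip\vartheta{a-c}|}{g_{\tau,j}(a)} .
\]
The minimum is a linear program, so it is attained with at most $d$ nonzero coefficients. Take $U$ from Lemma~\ref{lem:mm}, and put $\kappa=2^{-r-2}$ and $s=C_2D/\kappa$ for a large constant $C_2$.

\emph{One trial.} Prepare the square root of the standard Gaussian density in a register $\xi\in\RR^{\dim E}$. Apply the phase $e^{\mathrm i\ip{\theta^\star}{sU\xi}}$ and measure in the Fourier basis. The outcome is $sU^\top\theta^\star+\xi'/2$ with $\xi'$ standard Gaussian. Let $\theta\in E$ be such that $sU^\top\theta$ equals the outcome. By Lemma~\ref{lem:mm} and Markov's inequality, $\|\theta-\theta^\star\|_*\le\kappa/3$ with probability at least $9/10$.

To implement the phase, omit it when $\|U\xi\|>10^4$. This changes the state by at most $1/50$. Otherwise take an optimal representation $sU\xi=\sum_au_a(a-c)$ with at most $d$ terms. Controlled on $\xi$, apply each $e^{\mathrm iu_ax_a}$ by Lemma~\ref{lem:phase} with error $1/(100d)$. The trial still succeeds with probability at least $2/3$.

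Since $g_{\tau,j}\ge2^{-j}$, every branch makes $O(2^js+D)$ queries. Pad all branches to a common length $\Theta(2^js)$ with cancelling pairs of queries to $c$. The queries for the term $a$ have gap at most $\min\{1,2^\rho g_{\tau,j}(a)\}$, so they cost $O(2^\rho s+D)$ in total. By~\eqref{eq:rho}, the padding costs $O(2^\rho s)$. These bounds hold for each $\xi$, and $\xi$ is only a control during the queries. They therefore hold on every input state and for the inverse.

\emph{Confidence.} Make $\Theta(\log(1/\delta))$ trials, and output an estimate that is within $2\kappa/3$ of more than half of them, if there is one. Then $\|\theta-\theta^\star\|_*\le\kappa$ with probability at least $1-\delta$.

\emph{Soundness.} On this event, let $\{\sigma,\sigma'\}=\{\theta,\theta^\star\}$ with $\rho_j(\tau,\sigma)\le r$. The function $e(a)=\ip{\sigma'-\sigma}{a-c}$ satisfies $|e|\le g_{\sigma,j}/4$, and
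\[
\Delta_{\sigma'}(a)=\Delta_\sigma(a)-e(a)+\max_b\bigl(e(b)-\Delta_\sigma(b)\bigr).
\]
The maximum has absolute value at most $2^{-j}/4$. Hence $|g_{\sigma',j}-g_{\sigma,j}|\le g_{\sigma,j}/2$, and $\rho_j(\theta)\le1$.
\end{proof}

Fix $N\ge16$. The procedure $\mathsf{Locate}(\tau,j)$ runs $\mathsf{Est}(r,N^{-r})$ for $r=1,2,\dots$ and returns the first output $\theta$ with $\rho_j(\tau,\theta)\le r$. It is \emph{wrong} if that output is not sound. Otherwise $\rho_j(\theta)\le1$.

\begin{lemma}[Locate]\label{lem:loc}
The expected loss of $\mathsf{Locate}(\tau,j)$ is at most $CD8^\rho\log N$. It is wrong with probability at most $2/N$, and $\EE[8^{\rho_j(\theta)}\one\{\text{wrong}\}]\le16\cdot8^\rho/N$.
\end{lemma}

\begin{proof}
Call $r$ costs at most $CDr2^{r+\rho}\log N$. A sound call with $r\ge\rho+1$ ends the procedure, so a call with $r\ge\rho+2$ is reached with probability at most $N^{-(r-1)}$. Summing gives the loss bound. The procedure ends wrongly at call $r$ with probability at most $N^{-r}$, and then $\rho_j(\theta)\le\rho+r$. Summing over $r$ gives the other two bounds.
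\end{proof}

\begin{lemma}[Watch]\label{lem:watch}
There is a procedure $\mathsf{Watch}(\tau,j)$ that raises an alarm with probability at most $C/N^2$ if $\rho\le13$, and at least $99/100$ if $\rho>15$. For every $\rho$, its expected loss is at most
\[
CDN\bigl(2^j\Delta(c_\tau)+2^\rho\Pr[\text{alarm}]\bigr).
\]
\end{lemma}

\begin{proof}
Use $\mathsf{Amplify}(\lceil\log_3N\rceil)$ with a single label. The preparation makes a qubit live with amplitude $1/N$ and uses no queries. Check $k$ runs $\mathsf{Est}(14,10^{-k-1})$ and accepts if $\rho_j(\tau,\theta)>14$. By soundness, the label is null if $\rho\le13$ and marked if $\rho>15$. The maximal length is $t_{\max}=O(DN2^j)$.

A \emph{trial} flips a fair coin. On heads it runs $\mathsf{Amplify}$ and raises an alarm if the label is output. On tails it picks a uniformly random round up to $t_{\max}$ and stops there. It raises an alarm if $\mathsf{Amplify}$ is still running and a measurement finds the control of the current soft bomb on.

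Let $p$ be the alarm probability of a trial. By the tails case, a full run has at most $2pt_{\max}$ active rounds in expectation. Inactive branches play $c_\tau$, and Lemma~\ref{lem:est} bounds the loss of each soft bomb on active branches. So a trial has expected loss at most $t_{\max}\Delta(c_\tau)+C2^{\rho-j}pt_{\max}$. By Lemma~\ref{lem:amp}, $p\le64/N^2$ for a null label and $p\ge1/20$ for a marked one. $\mathsf{Watch}$ makes $100$ independent trials and raises an alarm if any of them does.
\end{proof}

\subsection{Algorithm and main guarantee}

Let $\beta$ be a power of two that exceeds a large universal constant, and put $N=\beta^8$ and $\nu=\log N$. Algorithm~\ref{alg:lin} groups the levels into \emph{epochs}. For two hypotheses, let $s(\sigma,\sigma')$ be the first level at which their distance exceeds $10$, or $\infty$ if there is none.

\begin{algorithm}[ht]
\caption{Lin-IFE}\label{alg:lin}
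\begin{algorithmic}[1]
\State Set $\tau\gets0$ and give every $\sigma\in\Theta$ weight $1$.
\For{$j=0,\dots,L$}
\State If no epoch is running, start one. Draw a \emph{committee} of $\beta^2$ members of $\Theta$, independently and in proportion to weight. Declare \emph{contested} the level $j$ and all levels in $[s(\sigma,\sigma')-\nu,\,s(\sigma,\sigma')]$ for pairs of members.
\If{$j$ is contested in this epoch}
\State $\theta\gets\mathsf{Locate}(\tau,j)$. Dismiss all members $\sigma$ with $\rho_j(\sigma,\theta)>4$.
\State If a member remains, let $\tau$ be one of them. Otherwise end the epoch.
\Else
\State Run $\mathsf{Watch}(\tau,j)$. On an alarm, set $\theta\gets\mathsf{Locate}(\tau,j)$ and end the epoch.
\EndIf
\State If the epoch has ended, set $\tau\gets\theta$ and divide by $\beta$ the weight of each $\sigma\in\Theta$ with $\rho_j(\sigma,\theta)>2$.
\EndFor
\State Play $c_\tau$ in all remaining rounds.
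\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of Lin-IFE]\label{thm:lin}
With constant $\beta$, Lin-IFE satisfies $\EE[\Rw(T)]\le CDL$. If $B:=d\log(2KL)\le L$, then a suitable $\beta$ gives
\[
\EE[\Rw(T)]\le CD\sqrt{\frac{LB}{\log(2L/B)}} .
\]
\end{theorem}

\begin{proof}
Losses are nonnegative, so we may analyze a run that completes all levels and then plays $T$ more rounds. Let $\tau_j$ be the hypothesis at the start of level $j$, for $j\le L+1$. Put
\[
Z_j=8^{\rho_j(\tau_j)},\qquad Y_j=Z_j\one\{\rho_j(\tau_j)>16\},
\]
so that $Z_j\le8^{16}+Y_j$. Let $n_{\rm ep}\le L+1$ be the number of epochs started. An epoch has at most $2+\sqrt N(\nu+1)\le N/200$ calls to $\mathsf{Locate}$.

\emph{The committee agrees ahead.} At an uncontested level $j$, any two remaining members satisfy
\begin{equation}\label{eq:agree}
\rho_{j+\nu}(\sigma,\sigma')\le10 .
\end{equation}
Indeed, at the latest contested level $i<j$ their distance was at most $8$, so $s(\sigma,\sigma')>i$. None of the levels $i+1,\dots,j$ is contested, so $s(\sigma,\sigma')>j+\nu$.

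\emph{Large errors are repaired.} Condition on the history before level $j$. If $\mathsf{Watch}$ is silent and $\rho_j(\tau_j)\le15$, then $Y_{j+1}=0$ by~\eqref{eq:rho}. If $\rho_j(\tau_j)>15$, it is silent with probability at most $1/100\le\Pr[\text{alarm}]$, and then $Y_{j+1}\le8Z_j$. After a call to $\mathsf{Locate}$ we have $\rho_{j+1}(\tau_{j+1})\le\rho_j(\theta)+5$, so $Y_{j+1}=0$ unless the call is wrong. With Lemma~\ref{lem:loc} and $N$ large, these facts give
\[
\EE Y_{j+1}\le\tfrac12\EE Y_j+C\Pr[\text{alarm at }j]+\frac CN\Pr[\mathsf{Locate}\text{ is called at }j].
\]
Since $Y_0=0$, summing yields
\begin{equation}\label{eq:Y}
\sum_{j\le L+1}\EE Y_j\le C\,\EE n_{\rm ep}.
\end{equation}

\emph{Loss per epoch.} Let $j'$ be the last level of an epoch, with $j'=L$ for an unfinished one. Let $j\le j'$ be an uncontested level of this epoch. Both $\tau_j$ and $\tau_{j'}$ are remaining members at level $j$. Applying~\eqref{eq:rho} and~\eqref{eq:agree} at level $\min\{j',j+\nu\}$ gives
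\[
2^j\Delta(c_{\tau_j})\le2^{10}Z_{j'}\bigl(2^{j-j'}+1/N\bigr).
\]
On a maximal stretch of consecutive uncontested levels, $\tau_j$ is constant, so the left side sums to at most twice its last term. An epoch has at most $N$ stretches, and their last levels are distinct. Hence $\sum_j2^j\Delta(c_{\tau_j})\le CZ_{j'}$ over the uncontested levels of the epoch.

An alarm occurs only at the last level of an epoch, and the final $T$ rounds cost at most $Z_{L+1}$. Lemmas~\ref{lem:loc} and~\ref{lem:watch}, followed by~\eqref{eq:Y}, now give
\begin{equation}\label{eq:linloss}
\EE[\Rw(T)]\le CD\,\EE\Bigl[\nu\sum_{j\text{ contested}}Z_j+N\sum_{j\text{ last}}Z_j+Z_{L+1}\Bigr]\le CDN\,\EE n_{\rm ep}.
\end{equation}
For constant $\beta$, this is the first bound of the theorem.

\emph{Number of epochs.} The \emph{exit level} of $\sigma\in\Theta$ is the first $j$ with $\rho_j(\sigma)>3$, or $\infty$. At the start of an epoch, consider the fraction of the weight whose exit level exceeds that of every committee member. By exchangeability its mean is at most $1/(\beta^2+1)$. Call the epoch \emph{unlucky} if this fraction exceeds $1/\beta$, and \emph{faulty} if one of its calls to $\mathsf{Locate}$ is wrong. Given the past, each event has probability at most $1/100$. An alarm is \emph{false} if $\rho_j(\tau_j)\le13$. The expected number of false alarms is at most $CL/N^2$.

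Call a finished epoch \emph{good} if it is neither unlucky nor faulty and has no false alarm. Let a good epoch end at level $j'$. A dismissed member was at distance more than $4-1$ from $\theta^\star$ when dismissed. A member remaining at an alarm is at distance more than $13-10$, by~\eqref{eq:agree}. So every member has exit level at most $j'$. Every $\sigma\in\Theta$ with exit level at most $j'$ has $\rho_{j'}(\sigma,\theta)>2$ and loses weight. A good epoch therefore multiplies the total weight by at most $2/\beta\le\beta^{-1/2}$.

The hypothesis $\sigma^\star$ of~\eqref{eq:net} loses weight only in faulty epochs. If there are $n_{\rm g}$ good and $n_{\rm f}$ faulty epochs, then $\beta^{-n_{\rm f}}\le|\Theta|\beta^{-n_{\rm g}/2}$, that is, $n_{\rm g}\le2\log_\beta|\Theta|+2n_{\rm f}$. The expected numbers of faulty and unlucky epochs are each at most $\EE n_{\rm ep}/100$, and at most one epoch is unfinished. Hence
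\[
\EE n_{\rm ep}\le C\Bigl(1+\frac{B}{\log N}+\frac L{N^2}\Bigr).
\]
Let $k=B/\log(2L/B)$, which lies in $[1,B]$. Take the least admissible $N\ge\sqrt{L/k}$. Then $N\le C\sqrt{L/k}$ and $\log N\ge\frac13\log(2L/B)$, so $\EE n_{\rm ep}\le Ck$. By~\eqref{eq:linloss}, the regret is at most $CD\sqrt{Lk}$.
\end{proof}

\section{Lower bounds}\label{app:lower}

We use Bernoulli oracles, in which $W_a$ rotates a qubit by $\arcsin\sqrt{\mu(a)}$ and copies it to the reward register. For means in $[1/4,3/4]$, two such oracles differ in operator norm by at most twice the difference of their means. We defer all measurements of the learner.

\begin{theorem}[Cost of learning the reward]\label{thm:lower}
Let $p,J,k\ge1$ be integers with $k\le(n+1)/2$, where $n=pJ$. There is a set of $\binom{n+1}k$ safe actions in $\RR^{p+2}$ such that, for $T\ge4^J\lceil\sqrt{nk}\rceil$, every policy has $\EE[\Rw(T)]\ge\sqrt{nk}/400$ on some linear instance. The same holds on the convex hull of this set.
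\end{theorem}

\begin{proof}
\emph{Instances.} Let $s$ range over the subsets of $\{1,\dots,p\}\times\{1,\dots,J\}$ of size $k-1$ or $k$. Put $\kappa=1/(16k)$ and
\[
z_s=\sum_{(i,j)\in s}2^{-j}e_i,\qquad o_s=\sum_{(i,j)\in s}4^{-j},\qquad\text{so that}\quad 0\le o_s\le\|z_s\|_2^2\le k .
\]
The actions are the points $a(z_s,\|z_s\|_2^2)$, and instance $s$ has parameter $\theta_s$, where
\[
a(z,w)=\Bigl(\frac1{\sqrt2},\frac z{2\sqrt k},\frac w{2k}\Bigr),\qquad
\theta_s=\Bigl(\frac{1+2\kappa(o_s-\|z_s\|_2^2)}{\sqrt2},\frac{z_s}{4\sqrt k},-\frac18\Bigr).
\]
All these vectors have norm at most $1$. Points of the convex hull satisfy $w\ge\|z\|_2^2$, and their means are
\[
\mu_s(a(z,w))=\tfrac12+\kappa\bigl(o_s-\|z_s\|_2^2+2\ip{z_s}z-w\bigr)\in[3/8,9/16].
\]
Write $\Delta_s$ for the gap in instance $s$. For $|s|=k-1$ and $s'=s\cup\{(i,j)\}$ of size $k$, direct calculation gives
\begin{equation}\label{eq:two}
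\Delta_s\ge\kappa\|z-z_s\|_2^2,\qquad \mu_{s'}-\mu_s=2\kappa2^{-j}(z_i-z_{s,i}).
\end{equation}
The first inequality holds for sets of size $k$ as well.

Let $R$ be the largest expected regret of the policy on these instances. Let $X_{t,i}(s)$ be the mean of $\kappa(z_i-z_{s,i})^2$ under the action marginal of round $t$ in instance $s$. Then $\sum_{t\le T}\sum_iX_{t,i}(s)\le R$. Put $t_j=4^j\lceil\sqrt{nk}\rceil$ for $0\le j\le J$.

\emph{One pair.} Let $\delta(s,s')$ be the largest distance between the states of the two instances before a round $t\le t_j$. Replace the queries one at a time, and evaluate each difference on the state of instance $s$. By~\eqref{eq:two},
\begin{equation}\label{eq:hyb}
\delta(s,s')^2\le16\kappa4^{-j}\Bigl(\sum_{t\le t_j}\sqrt{X_{t,i}(s)}\Bigr)^2\le\frac{2t_0}{k}\sum_{t\le t_j}\sqrt{t/t_j}\,X_{t,i}(s).
\end{equation}
The last step is Cauchy--Schwarz with $\sum_{t\le t_j}t^{-1/2}\le2\sqrt{t_j}$.

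In round $t\le t_j$, the event $z_i\ge z_{s,i}+2^{-j-1}$ is a test between $s$ and $s'$. Its two error probabilities add up to at least $1-\delta(s,s')$. By Markov's inequality they add up to at most $4^{j+1}(X_{t,i}(s)+X_{t,i}(s'))/\kappa$. Averaging over $t_{j-1}<t\le t_j$ gives
\begin{equation}\label{eq:pair}
1\le\delta(s,s')+\frac{256k}{3t_0}\sum_{t_{j-1}<t\le t_j}\bigl(X_{t,i}(s)+X_{t,i}(s')\bigr).
\end{equation}

\emph{Averaging over pairs.} Choose the pair $(s,s')$ uniformly. Given $s'$, the position $(i,j)$ is uniform among $k$ values. Given $s$, it is uniform among $n-k+1\ge\max\{k,n/2\}$ values. The time windows are disjoint, so the sum in~\eqref{eq:pair} has mean at most $2R/k$. Since $\sum_{j:\,t_j\ge t}\sqrt{t/t_j}\le2$, inequality~\eqref{eq:hyb} gives $\EE\,\delta(s,s')^2\le8t_0R/(nk)$. With $u=R/\sqrt{nk}$, we obtain $1\le4\sqrt u+171u$. This forces $u\ge1/400$.
\end{proof}

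The next bound adapts the bomb-query lower bound of~\cite{LL16} to regret.

\begin{theorem}[Cost of safety]\label{thm:bomblower}
Let $K\ge2$ and $\varepsilon\le1/4$. There is a family of $K$-action instances, with a linear reward and one linear constraint, such that every policy with explosion probability at most $\varepsilon$ on all of them satisfies, on one of them,
\[
\EE[\Rw(T)]\ge\tfrac14\min\bigl\{T,\lfloor(K-1)/(4\varepsilon)\rfloor\bigr\}.
\]
\end{theorem}

\begin{proof}
Take $\as=0$ and $a_i=(1,e_i)/\sqrt2\in\RR^K$ for $1\le i<K$, with $\theta^\star=(1,0)$. The constraint is $\ip\phi a\le1/4$. In instance $0$, $\phi=(1,0)/\sqrt2$ and only $\as$ is safe. In instance $i$, $\phi=(1,-e_i)/\sqrt2$ and $a_i$ is safe as well. The reward oracles are the same in all instances.

Let $\psi^i_t$ be the surviving state before round $t$ in instance $i$, and let $\Pi_i$ project onto action $a_i$. The explosion probability in instance $0$ is $\sum_{t\le T}\sum_i\|\Pi_i\psi_t^0\|^2\le\varepsilon$. Fix $i$ with $\sum_t\|\Pi_i\psi^0_t\|^2\le\varepsilon/(K-1)$. On survival, the queries of instances $0$ and $i$ are contractions that differ only on the range of $\Pi_i$. Hence
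\[
\|\Pi_i\psi_t^i\|\le\|\Pi_i\psi^0_t\|+\|\psi^i_t-\psi^0_t\|\le\sum_{u\le t}\|\Pi_i\psi_u^0\|\le\sqrt{t\varepsilon/(K-1)} .
\]
For $t\le(K-1)/(4\varepsilon)$, the weight on $a_i$ is at most $1/4$, while $\|\psi_t^i\|^2\ge3/4$. Every other action is charged at least $1/\sqrt2$. Each such round therefore has expected loss at least $1/4$.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:one}--\ref{thm:three}]
\emph{Theorem~\ref{thm:one}.} The upper bounds follow from Theorem~\ref{thm:ife} and $\Rw(T)\le T$. Theorem~\ref{thm:bomblower} is the lower bound with a bomb. Without a bomb, apply Theorem~\ref{thm:lower} with $J=k=1$ and $p=\min\{K-1,\lfloor T/4\rfloor^2\}$, adding points of the convex hull to reach $K$ actions. For $T<4$, the first round alone costs a constant.

\emph{Theorem~\ref{thm:two}.} The upper bounds for $K\le\log T$ and $K\ge T$ are Theorem~\ref{thm:ife} and the first bound of Theorem~\ref{thm:lin}. For $\log T\le K\le T$, we have $\log K\le B\le Cd\log K$. Use the second bound of Theorem~\ref{thm:lin} if $B\le L$, and the first bound otherwise.

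For the lower bounds, use Theorem~\ref{thm:lower} with $p=1$, and let $J_0=\lfloor\frac13\log T\rfloor$. If $K\le\log T$, take $k=1$ and $J=\min\{K-1,J_0\}$. If $\log T\le K\le T$, take $J=J_0$ and
\[
k=\max\Bigl\{1,\Bigl\lfloor\frac{c_0\log K}{\log(2\log T/\log K)}\Bigr\rfloor\Bigr\}
\]
for a small constant $c_0>0$. Then $\binom{J+1}k\le K$: for $k=1$ because $J+1\le\log T$, and otherwise because $\binom{J+1}k\le(e\log T/k)^k$. The case $K\ge T$ follows by monotonicity in $K$.

\emph{Theorem~\ref{thm:three}.} Run Lin-IFE with constant $\beta$ on a finite $1/T$-net of the action set. This adds at most $1$ to the regret. For the lower bound, apply Theorem~\ref{thm:lower} with $p=d-2$, $J=\lfloor\frac13\log(T/d)\rfloor$ and $k=\lceil pJ/2\rceil$.
\end{proof}

\end{document}
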